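# LIMITS ON THE CONVERGENCE RATIO OF GENERALIZED PROGRAMMING FOR REGULAR LINEAR-SYSTEM CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Chapter I. INTRODUCTION

Generalized programming solves a linear-system control problem by alternating between a small master linear program and a subproblem that supplies one new control. Jizmagian [1], following Dantzig [2,3], developed the method and tabulated its progress on a two-state minimum fuel problem. In his Table 1, the gap between the upper and lower bounds is divided by about 32 every five iterations. We ask whether a more favorable problem or start could improve on this ratio of one half, and what takes its place when there are $n$ states.

Chapter II fixes the notation and reviews earlier work. Our convergence results concern *regular* problems, whose dual function is twice continuously differentiable near its optimum, with a nonsingular Hessian there. The example in [1] is regular. The gap at iteration $k$ is denoted by $r_k$.

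Chapter III proves the inequality on which the first result rests. It limits the growth of a constrained list of numbers when entries are appended at one end and deleted anywhere.

The first main result, in Chapter IV, concerns a master program that keeps only its basic columns. On every regular problem, from every start,

$$\liminf_{k\to\infty} r_k^{1/k}\ \ge\ \lambda_n:=\cos^2\frac{\pi}{n+2}.$$

If the Hessian is Hölder continuous, some start gives $r_{k+1}/r_k\to\lambda_n$. The best ratio is therefore the same for all such problems with $n$ states. Even in the best case, about $n^2/\pi^2$ iterations are needed in the long run to divide the gap by $e$. The constant comes from the work of Kanda and Koizumi [4] on iterated circumcenters, which corresponds to an exactly quadratic dual function and a run in which the oldest column always leaves. We remove both restrictions.

The second main result, in Chapter V, concerns a master program that keeps every column, as in [1]. For regular two-state problems the ratio is again at least one half, and this is sharp. For regular problems with $n$ states, each factor $e$ requires in the long run at least a constant times $n\log n$ iterations, and a constant times $n^2/\log n$ master pivots. The exact best ratio of this version is not determined here for $n\ge3$.

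Chapter VI returns to the computation in [1]. Its tabulated gaps fall at the fastest ratio possible.

## Chapter II. GENERALIZED PROGRAMS AND THEIR RUNS

This chapter defines the two versions of the algorithm and collects the local estimates used for both. Primes denote transposes, and logarithms are natural.

### A. Columns, Bases, and Runs

Consider the system $\dot x=Fx+Gu$ in $E^n$, with fixed end points, a fixed final time $T$, a compact convex control region, and a convex cost $J$. An admissible control gives the *column* $(c,P)$, where

$$c=J(u),\qquad P=\int_0^T e^{F(T-t)}Gu(t)\,dt .$$

The control is feasible when $P$ equals $S=x(T)-e^{FT}x(0)$. If $\mathcal C$ is the set of all columns, the subproblem evaluates the convex *dual function*

$$f(\pi)=\max_{(c,P)\in\mathcal C}\{\pi'(P-S)-c\}.\tag{2.1}$$

Of the control problem we use only that the vectors $P$ are bounded and that this maximum is attained. Every Lipschitz convex function has such a representation.

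**Definition 2.1.** A *basis* consists of $n+1$ columns whose vectors $P$ are affinely independent and contain $S$ in their convex hull. Its *multipliers* are the unique $(\pi,z)$ for which $c=\pi'(P-S)+z$ on these columns. Thus $z$ is the value of the master program for this basis.

**Definition 2.2.** A *run* begins with finitely many distinct *starting* columns, numbered by integers $\le0$. At iteration $k=1,2,\dots$, a basis $B_k$ is chosen among the columns numbered below $k$. Its multipliers are $(\pi_k,z_k)$. The *generated* column $(c_k,P_k)$ is any maximizer in (2.1) for $\pi=\pi_k$. The *gap* is

$$r_k=z_k+f(\pi_k).$$

(a) The run is *simple* if $B_{k+1}$ is always obtained from $B_k$ by replacing one column with column $k$.

(b) The run is *full* if $B_k$ is always optimal for all columns on hand, that is, $c_i\ge\pi_k'(P_i-S)+z_k$ for all $i<k$.

We regard a basis as a set of column numbers. A simple run is the simplex method on $\mathcal C$ with the most negative relative cost entering, and with ties broken arbitrarily. A full run is, in dual form, the cutting-plane method of Cheney and Goldstein [5] and Kelley [6]. In the notation of [1], $z_k=J^k$ and $r_k=-\delta^k$, and $\pi$ has the opposite sign.

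### B. Regular Problems

**Definition 2.3.** The problem is *regular* if $f$ has a minimizer $\pi^*$, is twice continuously differentiable near $\pi^*$, and has a positive definite Hessian at $\pi^*$.

For a regular problem, the maximizer in (2.1) at $\pi^*$ has $P-S=\nabla f(\pi^*)=0$. Hence the optimal cost is $J^*=-f(\pi^*)$, and $z_k-r_k\le J^*\le z_k$.

**Proposition 2.1.** Consider the minimum fuel problem with one input, $|u|\le1$, and put $g(t)=e^{F(T-t)}G$. Let $\pi^*$ minimize $f$. Suppose that $|g(t)'\pi^*|=1$ only at times $t_1,\dots,t_m$ in $(0,T)$, that $\dot g(t_j)'\pi^*\ne0$ at each of them, and that the vectors $g(t_j)$ span $E^n$. Then the problem is regular, and $f$ is analytic near $\pi^*$.

*Proof of Proposition 2.1.* The maximizing control $u_\pi$ equals $\operatorname{sgn}(g'\pi)$ where $|g'\pi|>1$, and is zero elsewhere. By the implicit function theorem its switching times are analytic near $\pi^*$, with gradients $-g(t_j)/\dot g(t_j)'\pi$. Differentiation of $\nabla f(\pi)=\int_0^T gu_\pi\,dt-S$ gives

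$$\nabla^2f(\pi^*)=\sum_j\frac{g(t_j)g(t_j)'}{|\dot g(t_j)'\pi^*|},$$

which is positive definite. Q.E.D.

Examples exist for every $n\ge2$. For a chain of $n$ integrators, $g(t)'\pi^*$ can be any polynomial of degree less than $n$. Choose one that meets the levels $\pm1$ at least $n$ times in all, only transversally and in the interior, and let $S$ be the vector $P$ of the control $u_{\pi^*}$.

### C. Local Estimates

Let the problem be regular. Replace $c$ by $c-(P-S)'\pi^*-J^*$, replace $P$ by $P-S$, and make a linear change of state coordinates. This preserves runs and gaps, and subtracts $J^*$ from $z_k$. In the proofs we may therefore assume

$$S=0,\qquad \pi^*=0,\qquad f(0)=0,\qquad \nabla^2f(0)=2I .$$

For each column $i$ of a run, put

$$D(\pi,i)=f(\pi)-\pi'P_i+c_i\ \ge 0 .$$

Then $c_i=D(0,i)\ge0$, so $z_k$ and $f(\pi_k)$ both lie in $[0,r_k]$. For every generated column $j$,

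$$D(\pi_j,j)=0,\qquad D(\pi_j,i)=r_j\quad\text{for } i\in B_j .\tag{2.2}$$

No column returns to the basis in a simple run, so in such a run

$$i,j\in B_k\cup\{k\},\quad i<j,\quad j\ge1\qquad\text{imply}\qquad i\in B_j.\tag{2.3}$$

In a full run,

$$D(\pi_j,i)\ge r_j\quad\text{for all } i<j,\ j\ge1.\tag{2.4}$$

Given a ball $W$ about the origin, call a generated column $i$ *near* if $\pi_i\in W$. If $(0,0)$ is a starting column, call it near as well, and put $\pi_i=0$ for it. No other starting column is near.

**Lemma 2.1.** Fix a run on a regular problem, and let $\epsilon>0$. There are a ball $W$ and a number $\theta_0>0$ with the following properties.

(a) For $\pi\in W$ and near columns $i,j$,

$$\frac{D(\pi,i)}{1+\epsilon}\le|\pi-\pi_i|^2\le(1+\epsilon)D(\pi,i),\qquad |P_j-P_i-2(\pi_j-\pi_i)|\le\epsilon|\pi_j-\pi_i| .$$

(b) Only the column $(0,0)$ has cost zero, and every column of the run with sufficiently small cost is near.

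(c) Every $r_k$ is positive. If $r_k\le\theta_0$, then column $k$ and all columns of $B_k$ are near.

*Proof of Lemma 2.1.* For small $W$, a near column has $P_i=\nabla f(\pi_i)$, and $D(\pi,i)$ is the remainder of the first-order expansion of $f$ at $\pi_i$. Taylor's theorem gives (a).

For small $h>0$, the inequality $D(\pi,i)\ge0$ on the sphere $|\pi|=h$ gives $h|P_i|\le2h^2+c_i$. Thus $P_i\to0$ as $c_i\to0$, and $c_i=0$ forces $P_i=0$. This proves (b) for the finitely many starting columns. A generated column satisfies $f(\pi_i)=\pi_i'P_i-c_i\le|\pi_i||P_i|$. By convexity, $f(\pi)/|\pi|$ is bounded away from zero outside $W$, and (b) follows.

If $r_k$ is small, so are $z_k$ and $f(\pi_k)$, and hence $\pi_k$. The costs $c_i=\pi_k'P_i+z_k$ of the basic columns are then small, and (b) applies. If $r_k=0$, all basic columns equal $(0,0)$, which is impossible. Q.E.D.

Our theorems are stated for the gap. The next proposition transfers them to the master value.

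**Proposition 2.2.** Consider a simple or full run on a regular problem, with $z_k>J^*$ for all $k$. Let $\tau_k$ be nondecreasing and tend to infinity. If $\liminf r_k^{1/\tau_k}\ge\lambda$, where $\lambda\le1$, then

$$\limsup\,(z_k-J^*)^{1/\tau_k}\ge\lambda .$$

*Proof of Proposition 2.2.* Suppose, in normalized form, that $z_k\le\gamma^{\tau_k}$ for all large $k$, where $\gamma<\lambda$. Let $i(k)$ be a column of least cost in $B_k$. Its cost is at most $z_k$. Its cost is also positive, since a basis containing $(0,0)$ has $z_k=0$. Hence $i(k)\to\infty$, and $i(k)\ne i(k+1)$ infinitely often.

For a large $k$ of this kind, call the two columns $i<j\le k$. Both are near. By (2.2)–(2.4) and Lemma 2.1 with $\epsilon=1$,

$$r_j\le D(\pi_j,i)\le2|\pi_j-\pi_i|^2\le8(c_i+c_j)\le16\gamma^{\tau_j}.$$

This holds for arbitrarily large $j$, contrary to the hypothesis. Q.E.D.

For a linear loss, $z_k$ is the cost of the mixed control supplied by the master program. For other losses that control may cost less than $z_k$, and we claim no lower bound on its error.

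### D. Earlier Results

Three lines of work bear on our question.

*Convergence theorems.* Dantzig [2,3] proved convergence of generalized programming. Wolfe [7] and Topkis [8] studied rates for cutting-plane methods. Luenberger [9] reports indications of geometric convergence with a ratio that tends to one as the dimension grows. Our theorems show that on regular problems any such ratio must tend to one.

*Worst-case examples.* Nemirovski's example, presented in [10, Section 3.3], makes Kelley's method take exponentially many steps on a specially built nonsmooth function. Klein and Young [11] give lower bounds for Dantzig–Wolfe methods on specially built packing problems. Such results leave open that other problems are solved quickly. The bounds below hold for every regular problem and every start.

*Iterated circumcenters.* The closest result is due to Kanda and Koizumi [4], who do not discuss optimization. They study sequences in $E^n$ in which each point is the circumcenter of the preceding $n+1$. After finitely many terms, such a sequence reproduces itself up to similarity every $n+2$ steps, and the least possible scale factor is $\cos^{n+2}(\pi/(n+2))$. Their proof uses the periodicity of Lyness cycles, and so depends on the fixed order of removal. The ratio test of the simplex method may remove any column, including the newest. Chapter III supplies an argument that allows this.

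## Chapter III. A GROWTH INEQUALITY FOR CHAINS

This chapter does not refer to the algorithm. We construct a potential whose increase is bounded no matter which entry of a list is deleted.

### A. Chains and Divergences

**Definition 3.1.** Let $\kappa\ge1$. A positive vector $(s_1,\dots,s_{n+1})$ is a *$\kappa$-chain* if, with $w_0=0$,

$$\sum_{a=1}^{n+1}s_aw_a(\kappa w_a-w_{a-1})\ge0\qquad\text{for all real } w_1,\dots,w_{n+1}.\tag{3.1}$$

For $x,y\ge0$, put

$$\psi(x,y)=x\log\frac{2x}{x+y}+y\log\frac{2y}{x+y},$$

where a term with zero coefficient is zero. Up to a factor, this is the summand of the Jensen–Shannon divergence [12]. It is continuous and homogeneous of degree one, with $\psi(x,x)=0$ and $\psi(1,0)=\log2$. For a finite nonnegative sequence $y=(y_0,y_1,\dots)$, put

$$H(y)=\sum_{a\ge1}\psi(y_{a-1},y_a).$$

Repeating an entry of $y$ does not change $H(y)$.

**Lemma 3.1.** Let $s$ be a $\kappa$-chain and $\ell_a=\log s_a$. Let $m=(m_0,\dots,m_{n+1})$ be nonnegative, with $m_0=m_{n+1}=0$. Then

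$$\sum_{a=1}^nm_a(\ell_{a+1}-\ell_a)\le H(m)+2\log\kappa\sum_am_a .$$

In particular, $\ell_{a+1}\le\ell_a+\log(4\kappa^2)$.

*Proof of Lemma 3.1.* By homogeneity, assume $\sum m_a=1$. Put $v_a=\sqrt{(m_{a-1}+m_a)/2}$ for $1\le a\le n+1$. Then $\sum v_a^2=1$, and

$$H(m)=2\sum_{a=1}^n m_a\log\frac{m_a}{v_av_{a+1}}.\tag{3.2}$$

Taking $w_a=v_a/\sqrt{s_a}$ in (3.1) gives $\sum_a v_av_{a+1}\sqrt{s_{a+1}/s_a}\le\kappa$. By Jensen's inequality,

$$\sum_{m_a>0}m_a\log\frac{v_av_{a+1}\sqrt{s_{a+1}/s_a}}{m_a}\le\log\kappa .$$

With (3.2), this is the first assertion. The second follows by taking a unit vector for $m$. Q.E.D.

The next lemma is a form of the chain rule for relative entropy.

**Lemma 3.2.** For fixed $\alpha,\beta\in[0,1]$, the function

$$\psi(\alpha x,\beta y)+\psi\big((1-\alpha)x,(1-\beta)y\big)-\psi(x,y)$$

is nondecreasing in each of $x,y\ge0$.

*Proof of Lemma 3.2.* For $x,y>0$ we have $\partial\psi/\partial x=\log(2x/(x+y))$. With $\zeta=(\alpha x+\beta y)/(x+y)$, the derivative of the given function in $x$ is therefore

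$$\alpha\log\frac\alpha\zeta+(1-\alpha)\log\frac{1-\alpha}{1-\zeta}.$$

This is a relative entropy, and so is nonnegative. Symmetry and continuity complete the proof. Q.E.D.

### B. The Potential

Let $\omega=\pi/(n+2)$. Define

$$p_a=K_0\sin(a\omega)\sin((a+1)\omega),\qquad 0\le a\le n+1,$$

with $K_0$ chosen so that $\sum p_a=1$. Then $p_0=p_{n+1}=0$, and $p_{a-1}+p_a=2K_0\cos\omega\,\sin^2(a\omega)$. For $m=p$ in (3.2) we thus have $v_av_{a+1}=p_a\cos\omega$, and

$$H(p)=-\log\lambda_n .\tag{3.3}$$

Let $q_a=\sum_{b>a}p_b$. This sequence is nonincreasing, with $q_{-1}=q_0=1$ and $q_n=q_{n+1}=0$.

**Definition 3.2.** The *potential* of $(\ell_1,\dots,\ell_n)$ is

$$\Phi(\ell_1,\dots,\ell_n)=\max_y\Big\{\sum_{a=1}^n(y_{a-1}-y_a)\ell_a-H(y)\Big\},$$

where $y=(y_0,\dots,y_n)$ ranges over the vectors with $y_0=1$ and $0\le y_a\le q_a$.

The choice $y=(1,0,\dots,0)$ shows that

$$\Phi(\ell_1,\dots,\ell_n)\ge\ell_1-\log2.\tag{3.4}$$

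**Theorem 3.1.** Let $s$ be a $\kappa$-chain and $\ell_a=\log s_a$. Let $\tilde\ell$ be obtained from $(\ell_1,\dots,\ell_{n+1})$ by deleting any one entry. Then

$$\Phi(\tilde\ell)\le\Phi(\ell_1,\dots,\ell_n)+\log(\kappa^2/\lambda_n).$$

*Proof of Theorem 3.1.* Let entry $d$ be deleted, and let $\tilde y$ attain the maximum defining $\Phi(\tilde\ell)$. Form $x=(x_0,\dots,x_{n+1})$ by repeating $\tilde y_{d-1}$. That is, $x_a=\tilde y_a$ for $a<d$, and $x_a=\tilde y_{a-1}$ for $a\ge d$. Whatever $d$ is,

$$x_0=1,\qquad x_{n+1}=0,\qquad 0\le x_a\le q_{a-1}.$$

Since $x_{d-1}=x_d$, summation by parts gives

$$\Phi(\tilde\ell)=\sum_{a=1}^{n+1}(x_{a-1}-x_a)\ell_a-H(x)=\ell_1+\sum_{a=1}^nx_a(\ell_{a+1}-\ell_a)-H(x).$$

Put $\alpha_a=p_a/q_{a-1}$ for $0\le a\le n$, and $\alpha_{n+1}=1$. Split $x$ into the parts

$$m_a=\alpha_ax_a\le p_a,\qquad y_a=(1-\alpha_a)x_a\le q_a .$$

Then $m_0=m_{n+1}=0$, $y_0=1$, and $y_n=y_{n+1}=0$. We obtain

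$$\begin{aligned}\Phi(\tilde\ell)={}&\Big[\ell_1+\sum_{a=1}^ny_a(\ell_{a+1}-\ell_a)-H(y)\Big]\\&+\Big[\sum_{a=1}^nm_a(\ell_{a+1}-\ell_a)-H(m)\Big]+\Big[H(m)+H(y)-H(x)\Big].\end{aligned}$$

The first bracket is at most $\Phi(\ell_1,\dots,\ell_n)$, because $(y_0,\dots,y_n)$ is allowed in Definition 3.2. The second is at most $2\log\kappa$, by Lemma 3.1 and $\sum m_a\le1$.

By Lemma 3.2, the third bracket is a nondecreasing function of each $x_a$. It is therefore at most its value when $x_a=q_{a-1}$ for all $a$. At that point

$$m=p,\qquad y=(q_0,\dots,q_{n+1}),\qquad x=(q_{-1},\dots,q_n).$$

Both $x$ and $y$ arise from $(q_0,\dots,q_n)$ by repeating an entry, so $H(x)=H(y)$. The third bracket is thus at most $H(p)$, and (3.3) completes the proof. Q.E.D.

## Chapter IV. RUNS THAT KEEP ONLY THE BASIS

In this chapter we show that the reciprocal gaps of a simple run form chains after a fixed shift. We then construct runs that attain the resulting bound.

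### A. The Lower Bound

Put $s_i=1/r_i$ for generated columns, and $s_i=0$ for starting columns. At iteration $k$, list $B_k\cup\{k\}$ in the order

$$i_0<i_1<\dots<i_{n+1}=k .$$

**Lemma 4.1.** Fix a simple run on a regular problem, and let $\kappa>1$. There is a $\sigma>0$ such that $(s_{i_1}+\sigma,\dots,s_{i_{n+1}}+\sigma)$ is a $\kappa$-chain at every iteration.

*Proof of Lemma 4.1.* Apply Lemma 2.1 with a small $\epsilon$, to be chosen in terms of $n$ and $\kappa$. Fix $k$, and write $a$ in place of $i_a$ in subscripts. Let $m$ be the largest $a\ge1$ with $s_a\ge1/\theta_0$, or zero if there is none.

If $m\ge1$, then (2.3) and Lemma 2.1(c) show that $i_0,\dots,i_m$ are near. At most the first of these is a starting column. For $1\le a\le m$, put

$$e_a=\pi_a-\pi_{a-1},\qquad g_a=P_a-P_{a-1}.$$

Write $D_{b,a}=D(\pi_b,i_a)$. By (2.2) and (2.3), this equals $r_b$ for $a<b$ and zero for $a=b$. For $1\le a<b\le m$, the definition of $D$ gives

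$$e_b'g_a=-D_{b,a}+D_{b,a-1}+D_{b-1,a}-D_{b-1,a-1}=\begin{cases}-r_a,&b=a+1,\\0,&b>a+1.\end{cases}$$

By Lemma 2.1(a), with absolute implied constants,

$$|e_a|^2=(1+O(\epsilon))\,r_a,\qquad 2e_b'e_a=e_b'g_a+O(\epsilon)\sqrt{r_ar_b}.$$

Since $s_ar_a=1$, it follows that

$$0\le\Big|\sum_{a\le m}s_aw_ae_a\Big|^2=\sum_{a\le m}s_aw_a(w_a-w_{a-1})+O(\epsilon)\Big(\sum_{a\le m}\sqrt{s_a}\,|w_a|\Big)^2 .$$

By the Cauchy–Schwarz inequality, we can choose $\epsilon$ so that the last term is at most $(\kappa-1)\sum_{a\le m} s_aw_a^2$. Then

$$\sum_{a\le m}s_aw_a(\kappa w_a-w_{a-1})\ge0 .$$

The terms with $a>m$ have $s_a<1/\theta_0$, so their sum is at least $-|w|^2/\theta_0$. Adding $\sigma$ to every $s_a$ increases the form (3.1) by at least $\sigma(\kappa-1)|w|^2$. It suffices to take $\sigma=1/(\theta_0(\kappa-1))$. Q.E.D.

**Theorem 4.1.** Every simple run on a regular problem with $n$ states satisfies

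$$\liminf_{k\to\infty}r_k^{1/k}\ge\cos^2\frac\pi{n+2}.$$

*Proof of Theorem 4.1.* Fix $\kappa>1$ and take $\sigma$ from Lemma 4.1. At iteration $k$, put $\ell_a=\log(s_{i_a}+\sigma)$ and $\Phi_k=\Phi(\ell_1,\dots,\ell_n)$.

The list defining $\Phi_{k+1}$ comes from $(\ell_1,\dots,\ell_{n+1})$ by one deletion. If column $i_d$ leaves, with $d\ge1$, then entry $d$ is deleted. If $i_0$ leaves, then $i_1$ becomes the oldest column and entry $1$ is deleted. Theorem 3.1 therefore gives

$$\Phi_k\le\Phi_1+(k-1)\log(\kappa^2/\lambda_n).$$

By Lemma 3.1 and (3.4),

$$\log(1/r_k)\le\ell_{n+1}\le\Phi_k+\log2+n\log(4\kappa^2).$$

Hence $\liminf r_k^{1/k}\ge\lambda_n/\kappa^2$. Let $\kappa$ decrease to one. Q.E.D.

The theorem assumes neither nondegeneracy nor convergence of the run.

### B. Attainment of the Bound

The next lemma describes the extremal sequence of [4]. We give a direct construction, since we also need its limit to lie inside each simplex.

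**Lemma 4.2.** There are an orthogonal matrix $Q$ and a point $\xi_0\in E^n$ with the following properties. Put $A=(\cos\omega)Q$ and $\xi_k=A^k\xi_0$. Then $\xi_0,\dots,\xi_n$ are the vertices of a simplex, the origin is in its interior, and $\xi_{n+1}$ is its circumcenter.

*Proof of Lemma 4.2.* Consider the tridiagonal matrix of order $n+1$ with diagonal entries $1$ and adjacent entries $-1/(2\cos\omega)$. Its eigenvalues are $1-\cos(j\omega)/\cos\omega$ for $1\le j\le n+1$. It is thus positive semidefinite of rank $n$, and its kernel is spanned by the positive vector $(\sin a\omega)_a$. It is the Gram matrix of unit vectors $v_1,\dots,v_{n+1}\in E^n$. These satisfy $\sum\sin(a\omega)v_a=0$, and any $n$ of them are independent.

The first $n$ and the last $n$ of these vectors have the same Gram matrix. Hence an orthogonal $Q$ satisfies $Qv_a=v_{a+1}$ for $a\le n$. Put $\xi_0=(A-I)^{-1}v_1$. Then

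$$e_a:=\xi_a-\xi_{a-1}=(\cos\omega)^{a-1}v_a,\qquad1\le a\le n+1 ,$$

so $\xi_0,\dots,\xi_n$ are affinely independent. For $1\le a\le n$,

$$|\xi_{n+1}-\xi_{a-1}|^2-|\xi_{n+1}-\xi_a|^2=|e_a|^2+2e_a'(e_{a+1}+\dots+e_{n+1})=0 .$$

Finally, applying $(A-I)^{-1}$ to the relation among the $v_a$ gives

$$\sum_{a=1}^{n+1}\sin(a\omega)(\cos\omega)^{1-a}\,\xi_{a-1}=0 ,$$

in which all coefficients are positive. Q.E.D.

**Theorem 4.2.** Let a regular problem have a dual function whose Hessian is Hölder continuous near $\pi^*$. Then there is a simple run, with all bases nondegenerate, for which $r_{k+1}/r_k\to\lambda_n$. If $n\le2$, this run can be chosen to be full as well.

*Proof of Theorem 4.2.* We seek points $\pi_k$, for $k\ge K$, such that the tangent planes of $f$ at $\pi_k,\dots,\pi_{k+n}$ meet above $\pi_{k+n+1}$. The construction uses the Lyapunov–Perron method. Put

$$X_k=(A^{-k}\pi_k,\dots,A^{-k}\pi_{k+n}),\qquad f_k(x)=\lambda_n^{-k}f(A^kx).$$

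If $\alpha$ is the Hölder exponent, then $f_k(x)-|x|^2$ and its gradient are $O(\lambda_n^{\alpha k/2})$ on bounded sets. The tangent planes of $|x|^2$ at the vertices of a simplex meet above its circumcenter. Near $X^*=(\xi_0,\dots,\xi_n)$, and for large $k$, the required recursion therefore reads

$$X_{k+1}=\Psi(X_k)+R_k(X_k).$$

Here $\Psi$ removes the first point, appends the circumcenter, and applies $A^{-1}$. It is smooth near $X^*$, and $\Psi(X^*)=X^*$ by Lemma 4.2. The maps $R_k$ are continuous and uniformly $O(\lambda_n^{\alpha k/2})$.

Let $L$ be the derivative of $\Psi$ at $X^*$. With $y_k=X_k-X^*$, the recursion becomes

$$y_{k+1}=Ly_k+h_k(y_k),\qquad h_k(y)=O\big(|y|^2+\lambda_n^{\alpha k/2}\big).\tag{4.1}$$

Choose $\gamma\in(\lambda_n^{\alpha/2},1)$ different from the modulus of every eigenvalue of $L$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the moduli below and above $\gamma$. On the sequences $(y_k)_{k\ge K}$ with $|y_k|\le\gamma^k$, define

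$$(\mathcal Ty)_k=\sum_{K\le j<k}L^{k-1-j}\Pi_-h_j(y_j)-\sum_{j\ge k}L^{k-1-j}\Pi_+h_j(y_j),$$

where negative powers are taken on the range of $\Pi_+$. Summing geometric series gives

$$|(\mathcal Ty)_k|\le M\gamma^k\sup_{j\ge K}\gamma^{-j}|h_j(y_j)|,$$

with $M$ independent of $K$. By (4.1), the supremum tends to zero as $K\to\infty$, uniformly over these sequences. For large $K$, then, $\mathcal T$ maps this set of sequences into itself. The set is convex and compact in the product topology, and $\mathcal T$ is continuous on it by dominated convergence. The Schauder–Tychonoff theorem gives a fixed point, which solves (4.1).

Thus $X_k\to X^*$, and all $X_k$ are as close to $X^*$ as we wish. The origin is interior to the simplex with vertices $2\xi_0,\dots,2\xi_n$. It is therefore interior to the simplex formed by the gradients of $f_k$ at the points of $X_k$. Hence the columns generated by $\pi_k,\dots,\pi_{k+n}$ form a nondegenerate basis, whose multiplier vector is $\pi_{k+n+1}$. After renumbering, these bases form a simple run. By (2.2) and Lemma 2.1(a), their gaps are $(1+o(1))\lambda_n^k|\xi_{n+1}-\xi_0|^2$.

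For $n=2$, we may identify $A^{-1}$ with multiplication by the complex number $-1-\mathrm i$. The quotient $|\xi_k-\xi_{k-d}|^2/|\xi_k|^2$ then equals $5$ for $d=1,2,3$, and is at least $9$ for $d\ge4$. For $n=1$ we have $A^{-1}=-2$, and the quotient equals $9$ for $d=1,2$ and is at least $81$ for $d\ge3$. Since $|\pi_k-\xi_k|=O(\gamma^k|\xi_k|)$, these margins give (2.4) when $K$ is large. The run is then full. Q.E.D.

## Chapter V. RUNS THAT KEEP ALL COLUMNS

In a full run old columns can return, and (2.3) fails. In its place, (2.4) keeps the multiplier vectors apart, so that packing arguments apply. We use the positive definiteness of the Gaussian kernel [13] and an averaging argument of Rankin's type [14].

Let

$$N_k=\sum_{j=1}^{k-1}|B_{j+1}\setminus B_j| .$$

Any sequence of pivots that visits $B_1,\dots,B_k$ in order has length at least $N_k$. The sequence $N_k$ is strictly increasing, because column $k$ has the negative relative cost $-r_k$ for $B_k$.

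**Theorem 5.1.** There is an absolute constant $K$ such that every full run on a regular problem with $n\ge2$ states satisfies

(a) $\displaystyle\liminf r_k^{1/k}\ge4^{-1/n}$,

(b) $\displaystyle\liminf r_k^{1/k}\ge\exp\Big(-\frac K{n\log n}\Big)$,

(c) $\displaystyle\liminf r_k^{1/N_k}\ge\exp\Big(-\frac{9(1+\log(n+1))}{n^2}\Big)$.

For $n=2$, Theorem 4.2 shows that (a) is sharp. Part (b) improves on (a) in order of growth, although the constant obtained below is poor. For comparison, the center-of-gravity method needs only $O(n)$ evaluations of $f$ per factor $e$, even in its worst case [10].

*Proof of Theorem 5.1.* Apply Lemma 2.1, and write $\kappa=1+\epsilon$. For near columns $i<j$, (2.2) and (2.4) give

$$|\pi_i-\pi_j|^2\ge r_j/\kappa,\qquad\text{and}\qquad|\pi_i-\pi_j|^2\le\kappa r_j\ \text{ if } i\in B_j.\tag{5.1}$$

Let $B_j^-$ be $B_j$ without its oldest member $i_0$. If $r_j\le\theta_0$, then $B_j^-$ consists of $n$ near generated columns. By (5.1) and the triangle inequality through $\pi_j$,

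$$r_i\le\kappa|\pi_i-\pi_{i_0}|^2\le4\kappa^2r_j\qquad\text{for } i\in B_j^- .\tag{5.2}$$

*Part (a).* If $r_k\le\theta_0$, some $i\in B_k^-$ has $1\le i\le k-n$. By (5.2) and induction, $r_k\ge\theta_0(4\kappa^2)^{-k/n}$ for every $k$. Let $\kappa$ decrease to one.

*Part (b).* By (a), we may assume that $n$ exceeds any given absolute constant. Put $b=\frac14\log n$ and $m=\lfloor n/2\rfloor$. Choose $\kappa$ so that $4\kappa^2\le5$ and $5b(\kappa-1)\le1$. Fix $k$ with $5r_k<\theta_0$, and fix a level $\theta\in[5r_k,\theta_0]$.

By (5.2), at least $n$ generated columns before $k$ have gap at most $\theta$. Let $Y$ consist of the first $m$ generated columns with this property. For each $j\in Y$, at least $n/2$ members of $B_j^-$ lie outside $Y$. Let $X$ be the set of all these members, over all $j\in Y$. Every $i\in X$ satisfies $i<k$ and $\theta<r_i\le5\theta$.

Since the Gaussian kernel is positive definite, there are unit vectors $\varphi_i$, for $i\in X\cup Y$, with

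$$\varphi_i'\varphi_j=\exp(-b|\pi_i-\pi_j|^2/\theta).$$

Put $h_j=br_j/\theta\le5b$. By (5.1), for $i<j$,

$$\varphi_i'\varphi_j\le e^{1-h_j},\qquad\text{and}\qquad\varphi_i'\varphi_j\ge e^{-1-h_j}\ \text{ if } i\in B_j .$$

Write $\varphi_V=\sum_{i\in V}\varphi_i$, and let $Z=\sum_{j\in Y}e^{-h_j}$. Then $Z\ge me^{-b}\ge1$, and

$$|\varphi_Y|^2\le m+2emZ\le7mZ,\qquad \varphi_X'\varphi_Y\ge\frac{nZ}{2e}.$$

The Cauchy–Schwarz inequality gives

$$|\varphi_X|\ge\frac n{2e}\sqrt{\frac Z{7m}}\ge\frac n{15}\,e^{-b/2}.\tag{5.3}$$

For integers $0\le d<4b$, let $X_d=\{i\in X: b+d<h_i\le b+d+1\}$. These sets partition $X$, and

$$|\varphi_{X_d}|\le\big(|X_d|+|X_d|^2e^{1-b-d}\big)^{1/2}\le|X_d|\,e^{(1-b-d)/2}+e^{(b+d)/2}.$$

Summing over $d$ and comparing with (5.3), we find

$$\frac n{15}\le e\sum_{i\in X}e^{-(h_i-b)/2}+3e^{3b}.$$

Here $e^{3b}=n^{3/4}$ and $h_i-b\ge b\log(r_i/\theta)$. For large $n$, therefore,

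$$\sum_{1\le i<k,\ r_i>\theta}(\theta/r_i)^{b/2}\ge\frac n{50}.$$

Integrate this against $d\theta/\theta$ over $[5r_k,\theta_0]$. Each $i$ contributes at most $2/b$, so

$$k\ge\frac{n\log n}{400}\,\log\frac{\theta_0}{5r_k}.$$

This inequality is trivial when $5r_k\ge\theta_0$, and (b) follows.

*Part (c).* Now put $m=\lceil n/3\rceil$. For $t=0,1,\dots$, let *block* $t$ consist of the iterations $k$ with $tm\le N_k<(t+1)m$. A block contains at most $m$ iterations. At least $n+2-m\ge2m$ columns belong to every basis of a nonempty block, and these columns precede the block.

Put $\ell_j=\max\{0,\log(\theta_0/r_j)\}$. Let $\Sigma_t$ be the sum of the $m$ largest values $\ell_j$ before block $t$, padding with zeros if necessary. Let $L$ be the smallest of these $m$ values, and put $\rho=\theta_0e^{-L}$. At most $m-1$ earlier generated columns have gap below $\rho$. We can thus choose a set $X$ of $m+1$ columns, basic throughout the block, each of which is a starting column or has gap at least $\rho$.

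Suppose that $Y=\{j_1<\dots<j_d\}$ is a set of iterations in the block whose gaps are at most some $\theta<\rho$. All columns of $X\cup Y$ are then near. Let $M(V,V')$ denote the mean of $|\pi_i-\pi_j|^2$ over $V\times V'$. Then

$$2M(X,Y)\ge M(X,X)+M(Y,Y),$$

since the difference is twice the squared distance between the two centroids. By (5.1),

$$\frac{2\kappa}d\sum_ar_{j_a}\ge\frac m{m+1}\,\frac\rho\kappa+\frac2{\kappa d^2}\sum_a(a-1)r_{j_a}.$$

When the last sum is moved to the left, every $r_{j_a}$ has a positive coefficient. Replacing each by $\theta$ gives

$$\frac m{m+1}\,\rho\le\theta\Big(2\kappa^2-1+\frac1d\Big)\le\theta\,(2\kappa^2-1)\frac{d+1}d .$$

Consequently the $d$-th largest value $\ell_j$ in the block is at most

$$L+\log\frac{d+1}d+\frac1m+\log(2\kappa^2-1).\tag{5.4}$$

The increase $\Sigma_{t+1}-\Sigma_t$ is at most the sum of $\max\{\ell_j-L,0\}$ over the block. Summing (5.4) over $d\le m$ yields

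$$\Sigma_{t+1}-\Sigma_t\le\log(m+1)+1+m\log(2\kappa^2-1).$$

For $k$ in block $t$, we have $t\le N_k/m$. Also $\ell_k\le\Sigma_t/m+O(1)$, by (5.4) with $d=1$. Letting $k\to\infty$ and then $\kappa\to1$, we obtain

$$\limsup\frac{\log(1/r_k)}{N_k}\le\frac{1+\log(m+1)}{m^2}.$$

Since $n/3\le m\le n$, this proves (c). Q.E.D.

## Chapter VI. EXAMPLE AND NUMERICAL VALUES

This chapter compares the bounds with the computation in [1, Chapter VII]. That problem minimizes $\int_0^3|u|\,dt$ subject to $\ddot x=u$ and $|u|\le1$, from the state $(1,0)$ to the origin.

Let $v=(a,b)$ denote the control equal to $-1$, $0$, $1$ on $[0,a]$, $(a,b]$, $(b,3]$. Its column is

$$c=3+a-b,\qquad P=\begin{bmatrix}\tfrac12(a^2+b^2)-3(a+b)+\tfrac92\\[2pt]3-(a+b)\end{bmatrix}.$$

The optimal switching times are $(3\mp\sqrt5)/2$, and Proposition 2.1 shows that the problem is regular.

The relative cost of this column is a multiple of $|v|^2$ plus an affine function of $v$. Suppose that the three basic controls form a triangle with circumcenter $o=(o_1,o_2)$ and circumradius $R$, where $0\le o_1<o_2\le3$. The relative cost vanishes at the vertices, and its coefficients of $a$ and $b$ differ by $2$. It therefore equals

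$$\frac{|v-o|^2-R^2}{o_2-o_1}.$$

The switching function is then increasing, so the subproblem returns a control of the same family, namely $o$. The gap is $R^2/(o_2-o_1)$. With the sign convention of [1], the first multiplier is $\pi_1^k=2/(o_2-o_1)$.

The optimization phase in [1] starts at $k=2$ with the triangle $(0,0)$, $(0,3)$, $(2,2)$. Its circumcenter is $(\frac12,\frac32)$, and $R^2=\frac52$. The vertex $(0,0)$ leaves. Its angle is $45^\circ$, so the next triangle is right isosceles. For as long as each later exchange replaces one end of the hypotenuse by the new point, the triangle is bisected and $R^2$ is halved. This gives

$$-\delta^k=5\,\pi_1^k\,2^{-k}.\tag{6.1}$$

We do not claim that this pattern continues forever. Formula (6.1) does reproduce every nonzero gap in the published table.

**Table 1. THE REPORTED GAPS AND FORMULA (6.1)**

| $k$ | $\pi_1^k$ in [1] | $-\delta^k$ in [1] | Formula (6.1) |
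|---|---|---|---|
| 2 | 2.0 | 2.5 | 2.5 |
| 3 | 1.33 | 0.83 | 0.83 |
| 4 | 1.0 | 0.31 | 0.31 |
| 5 | 0.89 | 0.14 | 0.14 |
| 10 | 0.89 | 0.004 | 0.0043 |
| 15 | 0.89 | 0.0001 | 0.00014 |
| 20 | 0.895 | 0.000004 | 0.0000043 |
| 25 | 0.894 | 0.00000013 | 0.00000013 |

By Theorems 4.1 and 5.1(a), no simple or full run on any regular two-state problem has a smaller asymptotic ratio than one half. Table 2 shows how the limit for simple runs changes with the number of states.

**Table 2. THE BEST CASE FOR SIMPLE RUNS ON REGULAR PROBLEMS**

| $n$ | 1 | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|---|
| $\lambda_n$ | 0.25 | 0.5 | 0.655 | 0.75 | 0.933 | 0.99905 |
| Iterations per decimal digit, in the long run | 1.7 | 3.3 | 5.4 | 8.0 | 33 | 2427 |

## REFERENCES

1. Jizmagian, G. S., "Generalized Programming Solution of Continuous-Time Linear-System Optimal Control Problems," Technical Report No. 116, Departments of Operations Research and Statistics, Stanford University (1969).

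2. Dantzig, G. B., *Linear Programming and Extensions*, Princeton University Press (1963).

3. Dantzig, G. B., "Linear Control Processes and Mathematical Programming," *SIAM J. Control* 4, 56–60 (1966).

4. Kanda, S., and J. Koizumi, "On Iterated Circumcenter Sequences," arXiv:2407.19767 (2024).

5. Cheney, E. W., and A. A. Goldstein, "Newton's Method for Convex Programming and Tchebycheff Approximation," *Numer. Math.* 1, 253–268 (1959).

6. Kelley, J. E., "The Cutting-Plane Method for Solving Convex Programs," *J. SIAM* 8, 703–712 (1960).

7. Wolfe, P., "Convergence Theory in Nonlinear Programming," in J. Abadie (ed.), *Integer and Nonlinear Programming*, North-Holland, 1–36 (1970).

8. Topkis, D. M., "Cutting-Plane Methods without Nested Constraint Sets," *Operations Research* 18, 404–413 (1970).

9. Luenberger, D. G., *Linear and Nonlinear Programming*, 2nd ed., Addison-Wesley (1984).

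10. Nesterov, Yu., *Introductory Lectures on Convex Optimization*, Kluwer (2004).

11. Klein, P., and N. E. Young, "On the Number of Iterations for Dantzig–Wolfe Optimization and Packing-Covering Approximation Algorithms," *SIAM J. Comput.* 44, 1154–1172 (2015).

12. Lin, J., "Divergence Measures Based on the Shannon Entropy," *IEEE Trans. Inform. Theory* 37, 145–151 (1991).

13. Schoenberg, I. J., "Metric Spaces and Positive Definite Functions," *Trans. Amer. Math. Soc.* 44, 522–536 (1938).

14. Rankin, R. A., "The Closest Packing of Spherical Caps in $n$ Dimensions," *Proc. Glasgow Math. Assoc.* 2, 139–144 (1955).

## ABSTRACT

Lower bounds are proved for the convergence ratio of generalized programming. They hold from every start on every regular problem with $n$ states, meaning one whose dual function is $C^2$ near its optimum with a nonsingular Hessian. When only the basis is kept, the asymptotic ratio of the gap is at least $\cos^2(\pi/(n+2))$. Every regular problem with a Hölder continuous Hessian has a start that attains this value. When all columns are kept, the sharp ratio for two states is again one half, and each digit requires in the long run $\Omega(n\log n)$ iterations and $\Omega(n^2/\log n)$ master pivots. The gaps tabulated by Jizmagian for a two-state minimum fuel problem fall at the limiting ratio.
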